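# How Many Langevin Steps Does Thompson Sampling Need Without Log-Concavity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling with warm-started Langevin chains has logarithmic regret for strongly log-concave posteriors. We determine its long-run behavior on generic smooth dissipative landscapes with any number of modes. With $t^{\beta+o(1)}$ overdamped or underdamped steps in round $t$, the algorithm converges almost surely to one of an explicit list of configurations, and each of them occurs with positive probability. This gives exact regret constants and a necessary and sufficient condition for sublinear expected regret. When the only spurious modes are pessimistic modes of the best arm, regret changes from linear to logarithmic at a critical exponent $\beta_*$, determined by the ratio of a barrier height to an information cost. Momentum and posterior inflation do not change this exponent. On other landscapes no polynomial budget suffices, and additional sampling can even turn logarithmic regret into linear regret.

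## 1 INTRODUCTION

Thompson sampling (TS) draws a parameter from each arm's posterior and plays the arm whose draw looks best. When exact draws are unavailable, a standard substitute keeps one Langevin chain per arm and advances it in every round. Mazumdar et al. (2020) proved logarithmic regret for this method under strong log-concavity. Zheng, Deng, Moya and Lin (2024) used underdamped dynamics to reduce the number of steps, and proposed dissipative nonconvex models as a next problem.

These analyses first show that the chain is close to the posterior. That approach fails for multimodal models, where mixing can take time exponential in the number of observations. Slow mixing does not settle the question, however, because TS uses a sample only to decide whether to pull an arm.

The bandit also controls the sampler's temperature. An arm with $n$ observations has inverse temperature $n$. If its chain must climb a height $c$ to look best, the arm is pulled about $(\log t)/c$ times. The chain therefore performs simulated annealing, with a cooling rate chosen by the bandit. By round $t$ it has been read $t$ times and has taken about $t^{1+\beta}$ steps. It is *read* at heights up to $c$, but *travels* to heights up to $(1+\beta)c$. We show that these two heights determine the outcome.

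**Our Contribution**

We classify all limits of Langevin TS, for any dimension and any number of arms (Theorem 3). The result covers the unadjusted discrete chains and allows misspecified models. From it we determine exactly when a polynomial sampling budget suffices, and compute the critical budget for pessimistic spurious modes (Theorem 4).

The logarithmic guarantees hold almost surely. Section 6 shows that they can fail in expectation even when every population landscape is strongly convex.

## 2 RELATED WORKS

**Thompson Sampling** can have linear regret under a constant approximation error (Phan et al., 2019). Frequentist guarantees for Langevin implementations in multi-armed bandits assume log-concave models (Mazumdar et al., 2020; Karbasi et al., 2023; Zheng et al., 2024; Wang et al., 2025). The closest nonconvex result is by Jorge et al. (2024). They bound Bayesian regret at a cost polynomial in the inverse log-Sobolev constant of the posterior. A spurious well makes that quantity exponential in the number of pulls.

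Fan and Glynn (2022) proved a strong law for the regret of exact Gaussian TS by studying the times between pulls, as we do. Dai et al. (2026) study self-confirming limits of exact TS under misspecification. Our traps arise from the sampler and also occur in correctly specified models.

**Langevin Monte Carlo** under dissipativity was analyzed by Raginsky et al. (2017). We use the underdamped discretization of Cheng et al. (2018). Action functionals, communication heights and well depths come from Freidlin and Wentzell (1984) and Hajek (1988). Kinetic annealing with a prescribed schedule was studied by Monmarché (2018) and He et al. (2022). Our Poincaré inequality follows the path method of Holley and Stroock (1988), applied to the reversibilization of Fill (1991). In our problem, sparse readings of several competing chains determine the cooling schedules.

## 3 PROBLEM SETTING

There are $K\ge2$ independent arms. Arm $a$ produces i.i.d. observations $Y_{a,1},Y_{a,2},\dots$, each containing a reward with mean $\bar{\mathcal R}_a$. We order the arms so that $\bar{\mathcal R}_1>\bar{\mathcal R}_2\ge\dots\ge\bar{\mathcal R}_K$. Let $N_a(t)$ count pulls up to round $t$. The regret is
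$$\mathfrak R(T)=\sum_a\Delta_aN_a(T),\qquad \Delta_a=\bar{\mathcal R}_1-\bar{\mathcal R}_a .$$

The learner has a negative log-likelihood $\ell_a(x;y)$ and a negative log-prior $\ell_a^0(x)$ on $\mathbb R^d$. The predicted reward, or *index*, is $\iota_a(x)=\langle\alpha_a,x\rangle$, with $\alpha_a\ne0$. For a scale $\rho_a>0$, put
$$U_{a,n}=\frac{\rho_a}{n}\Big(\ell_a^0+\sum_{i\le n}\ell_a(\cdot;Y_{a,i})\Big),\qquad U_a=\rho_a\,\mathbb E\,\ell_a(\cdot;Y_{a,1}).$$
The scaled posterior is proportional to $e^{-nU_{a,n}}$. We call $U_a$ the *landscape* of arm $a$.

One step freezes the gradient $g=\nabla U_{a,n}(x)$ and solves, for time $h_n$, one of
$$\begin{aligned}
&\text{overdamped:}&&dx=-g\,ds+\sqrt{2/n}\,dB_s,\\
&\text{underdamped:}&&dx=v\,ds,\qquad dv=-(\gamma v+g)\,ds+\sqrt{2\gamma/n}\,dB_s .
\end{aligned}$$
The friction $\gamma>0$ is arbitrary.

> **Algorithm 1: Warm-started Langevin TS.** Fix initial states and play each arm once. In each round $t>K$:
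>
> 1. Advance each arm's chain by $I_t$ steps, using $n=N_a(t-1)$.
> 2. Read its position $x_a(t)$.
> 3. Play the arm maximizing $\iota_a(x_a(t))$.

This is the full-gradient scheme of the works above, with posterior inflation placed in the chain's temperature instead of a final Gaussian perturbation.

## 4 POSTERIOR ANALYSIS

**Assumption 1 (Smoothness and dissipativity).** The prior $\ell_a^0$ and almost every $\ell_a(\cdot;y)$ are $C^2$, with Hessian norm at most $L$. The function $\langle x,\nabla\ell_a^0(x)\rangle$ is bounded below. For some $m>0$ and integrable $\Psi$,
$$\langle x,\nabla\ell_a(x;y)\rangle\ge m|x|^2-\Psi(y),\qquad |\ell_a(0;y)|+|\nabla\ell_a(0;y)|\le\Psi(y).$$

**Assumption 2 (General position).** Each $U_a$ is smooth, with nondegenerate critical points and distinct critical values. The critical points of all arms have pairwise distinct indices.

**Assumption 3 (Schedule).** We have $h_n\to0$, $\inf_n h_n\log(n+1)>0$ and $h_n\le h_*$, where $h_*$ is a sufficiently small constant depending on $L,m,\gamma$ and the $\rho_a$. Moreover,
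$$I_t\ge\log^3t,\qquad \frac{\log I_t}{\log t}\to\beta\in[0,\infty).$$

Polylogarithmic budgets correspond to $\beta=0$. By the strong law, almost surely $U_{a,n}\to U_a$ in $C^2$ on compact sets and the empirical averages of $\Psi$ are bounded. We condition on such data sequences, so constants may depend on them. We omit the arm subscript when discussing one arm.

### 4.1 Landscape Analysis

The *communication height* $\Phi(x,x')$ is the least $s$ such that $x,x'$ lie in one component of $\{U\le s\}$. The finitely many values $\Phi(w,w')$, over distinct local minima, are the *pass levels*. The *depth* of a local minimum $w$ is
$$D(w)=\min\{\Phi(w,w')-U(w):\ w'\text{ a local minimum},\ U(w')<U(w)\},$$
with $D(w)=\infty$ at the global minimum.

The function $\Phi$ is continuous and satisfies $\Phi(x,x'')\le\max\{\Phi(x,x'),\Phi(x',x'')\}$. Every $x$ communicates with a local minimum at height $U(x)$. Consequently,
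$$\Phi(x,x')\text{ equals }\max\{U(x),U(x')\}\text{ or is a pass level.}\tag{1}$$

In the underdamped case, write $z=(x,v)$, $\bar z=(x,-v)$ and $H(z)=U(x)+|v|^2/2$. In the overdamped case, write $z=\bar z=x$ and $H=U$. We identify $x$ with $(x,0)$ and extend $\Phi$ using $H$. The minima and pass levels are unchanged.

Let $\varphi_s$ be the noiseless flow for $U$. Its orbits converge to critical points, and $H$ decreases strictly along every nonconstant orbit.

### 4.2 Discrete-Time Dynamics Analysis

We first keep $n$ fixed. Discretization does not change the invariant density on the exponential scale.

**Theorem 1 (Invariant density).** *The chain has an invariant density $\nu_n$ such that, uniformly on compact sets,*
$$\nu_n(z)=\exp\{-n(H(z)-\min H+o(1))\}.$$

Next we describe individual trajectories. Fix a large integer $k$ and put $\delta=1/k$. Define
$$W(w,\eta)=\{z:\Phi(w,z)\le U(w)+\eta\},$$
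and call $W(w,\delta/8)$ the *floor* of the local minimum $w$. Enumerate the rational pairs $(x,\lambda')$ with $\iota(x)>\lambda'$.

Start the chain from $z$ at the end of a round $t\ge n$. A *reading* is its state at the end of a later round. The first *record* is the first minimum whose floor is visited at a step numbered at least $1/h_n$. A new record is set whenever the chain visits the floor of a minimum lower than the current record.

**Theorem 2 (Metastability with sparse readings).** *For $n\ge n_0(k)$ and $|z|\le k$, the following hold with probability at least $1-n^{-2}$.*

**(R1)** *The first record $w_1$ is set within $\log^{5/2}n$ steps, and $\Phi(\varphi_1(z),w_1)\le H(\varphi_1(z))+\delta$. In particular, $\Phi(z,w_1)\le H(z)+\delta$.*

*For each record $w$, count steps and readings from the moment it is set.*

**(R2)** *For $1\le j\le e^{kn}$, both $\Phi(w,\cdot)$ at the $j$-th step and $H$ at the $j$-th reading are at most $U(w)+n^{-1}\log j+\delta$.*

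**(R3)** *If $D(w)<\infty$, another record is set within $e^{n(D(w)+\delta)}$ steps.*

**(R4)** *Take any of the first $k$ pairs $(x,\lambda')$ with $U(x)\ge U(w)$. Its* deadline *is the first reading by which both*
$$e^{n(U(x)-U(w)+\delta)}\text{ readings}\qquad\text{and}\qquad e^{n(\Phi(w,x)-U(w)+\delta)}\text{ steps}$$
*have elapsed. Suppose the deadline falls in a round numbered at most $e^{kn}$. By then, either $n^3$ readings have had index above $\lambda'$, or the chain has reached $\Phi(w,\cdot)\ge U(w)+D(w)$.*

## 5 REGRET ANALYSIS

### 5.1 Regrets for General Landscapes

**Definition.** A *resting state at level $\lambda$* consists of a local minimum $w$ and a *cost* $c>0$ such that the set $\mathcal C=\{x:\Phi(w,x)\le U(w)+(1+\beta)c\}$ satisfies
$$\min_{\mathcal C}U=U(w),\qquad \min_{\mathcal C\cap\{\iota\ge\lambda\}}U=U(w)+c .$$
A *stable configuration* consists of a *leader* $b$, a local minimum $w_b$ of $U_b$, and a resting state $(w_a,c_a)$ at level $\iota_b(w_b)$ for every $a\ne b$.

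We exclude budgets lying exactly on a possible phase boundary. Call $\beta$ *admissible* if, for every arm, $q+\beta(q-U(w))$ is not a pass level whenever:

- $\lambda$ is the index of a local minimum of another arm;
- $w$ is a local minimum with $\iota(w)<\lambda$;
- $q>U(w)$ is a local minimum value of $U$ restricted to $\{\iota\ge\lambda\}$.

A function on a half-space has at most countably many local minimum values, so at most countably many $\beta$ are excluded. At $\beta=0$, the condition only says that no such $q$ is a pass level.

**Theorem 3 (Classification).** *Suppose Assumptions 1–3 hold and $\beta$ is admissible.*

*(a) Almost surely, there is a stable configuration such that*
$$x_b(t)\to w_b,\qquad \frac{N_a(t)}{\log t}\to\frac1{c_a}\quad(a\ne b).\tag{2}$$

*(b) For every stable configuration, (2) has positive probability.*

In particular $\mathfrak R(T)/T\to\Delta_b$, and bounded convergence gives a dichotomy:

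- If some stable configuration has a suboptimal leader, expected regret is linear.
- Otherwise, expected regret is $o(T)$, and almost surely $\mathfrak R(T)/\log T\to\sum_{a>1}\Delta_a/c_a$ for the configuration reached.

Changing $\rho_a$ only rescales $c_a$. The alternative that holds is therefore independent of inflation, prior, friction and the use of momentum.

### 5.2 Sample Complexity for Logarithmic Regrets

Call the model *well specified* if arm $a$'s observations follow the model at a parameter $x_a^*$ with $\iota_a(x_a^*)=\bar{\mathcal R}_a$. Then, up to a constant, $U_a(x)=\rho_a\mathrm{KL}(P_{a,x_a^*}\|P_{a,x})$. Other local minima are called *spurious*. Define the information cost inside a well by
$$\Gamma(w,\lambda)=\inf\{U(x)-U(w):\ \iota(x)\ge\lambda,\ \Phi(w,x)<U(w)+D(w)\}.$$
When $\iota(w)<\lambda$, this lies in $(0,\infty]$.

**Theorem 4 (Required number of steps).** *In addition to the hypotheses of Theorem 3, suppose the model is well specified.*

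*(i) If there are no spurious minima, then for every $\beta\ge0$, almost surely*
$$\frac{\mathfrak R(T)}{\log T}\to\sum_{a>1}\frac{\Delta_a}{\rho_a\inf\{\mathrm{KL}(P_{a,x_a^*}\|P_{a,x}):\iota_a(x)\ge\bar{\mathcal R}_1\}}.\tag{3}$$

*(ii) If a suboptimal arm has a local minimum with index above $\bar{\mathcal R}_1$, expected regret is linear for all large $\beta$. Otherwise, regret is almost surely logarithmic for all large $\beta$.*

*(iii) Suppose only arm 1 has spurious minima, all with index below $\bar{\mathcal R}_2$. Put*
$$\beta_*=\max_{w\ \mathrm{spurious}}\frac{D(w)}{\Gamma(w,\bar{\mathcal R}_2)}-1 .$$
*Expected regret is linear if $\beta<\beta_*$, and (3) holds almost surely if $\beta>\beta_*$.*

For $\rho_a=1$, the constant in (3) is that of Lai and Robbins (1985) and Burnetas and Katehakis (1996).

## 6 EXAMPLES

Take two arms, with $d=1$ and $\alpha_a=\rho_a=1$. Arm 2 has model $\mathcal N(x,1)$ and true mean $\lambda<0$. Arm 1 has true parameter $0$. It returns a reward with law $\mathcal N(x,1/M)$ and an independent bit $S$ with
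$$\mathbb P_x(S=0)=e^{-A-MF(x)}.$$
Here $F\ge0$ is smooth and compactly supported, and $F(0)=0$. For $A=0$ and $M=1$, the landscape is $U=x^2/2+F$, up to a constant. We choose $F$ to give the following critical points in $(-1,0]$.

**Harmless barriers.** Let $U$ have a spurious minimum $w$ and a maximum $p$, with $w<p<\lambda<0$. Then $\Gamma(w,\lambda)=\infty$. Polylogarithmically many steps give (3), however high the barrier.

**Any critical exponent.** Instead let $w<\lambda<p$, with $U(w)=1$, $U(\lambda)=2$ and $U(p)=2+\theta$, where $\theta>0$. Then $\beta_*=\theta$.

**More sampling can hurt.** Fix $0<\theta_1<\theta_2$. Take minima $w,w'$ and maxima $p,p'$ with $w<p<\lambda<w'<p'<0$ and
$$U(w)=1,\quad U(w')=2,\quad U(p)=2+\theta_1,\quad U(p')=2+\theta_2 .$$
Only $(w,1)$ can be a resting state of arm 1. It is one exactly when its set $\mathcal C$, of height $2+\beta$, contains $w'$ but not $0$. Expected regret is therefore linear for $\theta_1<\beta<\theta_2$. Regret is almost surely logarithmic for $\beta<\theta_1$ and for $\beta>\theta_2$. A slow chain that enters the well of $w'$ is read there often enough to take the lead, whereas a faster chain leaves too soon.

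**Proposition 1 (Expected regret).** *For every $\beta\ge0$ and $\varepsilon>0$, this family contains an instance with strongly convex landscapes on which (3) holds almost surely, but $\mathbb E\,\mathfrak R(T)\ge T^{1-\varepsilon}$ for all large $T$.*

## 7 CONCLUSIONS AND DISCUSSIONS

Without log-concavity, the computation Langevin TS needs is determined by comparing barrier heights with the cost of triggering a pull. Momentum may improve subpolynomial factors, but it changes neither the critical exponents nor the possible regret constants.

Our results are asymptotic. We do not compute the probabilities of the configurations or treat inadmissible budgets and stochastic gradients. The exact polynomial order of the expected regret caused by rare data also remains open.

# Supplementary Materials

## A PROOF OUTLINE

1. Estimate the invariant density by approximate time reversal (B.2).
2. Bound the rates of climbing, descending and being read (B.3–B.4).
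3. Show that one arm eventually leads (C.1).
4. Show that resting states persist (C.2).
5. Show that every other arm reaches one, and that every configuration can occur (C.3).

## B ANALYSIS OF LANGEVIN MONTE CARLO

### B.1 Notation and Stability

Write $Z_j$ for the chain with $n$ fixed, and put $h=h_n$ and $\nu=\nu_n$. Normalize $\min U=0$, and define $H_n$ using $U_n$. In this section, $c,C$ are positive constants. A quantity is *negligible* if it is $o(e^{-Mn})$ for every $M$.

One step from $z$ is Gaussian. Its mean is $z+hb_n(z)+O(h^2|b_n(z)|)$, where $b_n$ is the drift for $U_n$. Its covariance does not depend on $z$ and lies between $ch^3I/n$ and $ChI/n$. Two facts follow, uniformly on compact sets:

- *Short jumps:* a jump longer than $h^{1/4}$ has negligible probability.
- *Tracking:* for fixed $S,\varepsilon>0$, with probability at least $1-e^{-cn}$ we have $\max_{jh\le S}|Z_j-\varphi_{jh}(z)|\le\varepsilon$ for large $n$.

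The second uses Grönwall's inequality and the Gaussian maximal inequality.

**Lemma 1.** *For all $n,j,z$,*
$$\mathbb E_z e^{cn|Z_j|^2}\le\exp\{Cn(1+e^{-chj}|z|^2)\}.$$
*Hence there is an invariant density $\nu>0$ with $\int e^{cn|z|^2}d\nu\le e^{Cn}$.*

*Proof.* Use $V=1+|x|^2$ in the overdamped case. Otherwise use
$$V=H_n+\tfrac\gamma2\langle x,v\rangle+\tfrac{\gamma^2}4|x|^2+C,$$
whose derivative along $b_n$ is $-\frac\gamma2(|v|^2+\langle x,\nabla U_n\rangle)$. In both cases $V\asymp1+|z|^2$, its Hessian is bounded, and its derivative is at most $-cV+C$. Taylor expansion and Gaussian integration give, for $h\le h_*$ and all sufficiently small $\theta>0$,
$$\mathbb E_ze^{\theta nV(Z_1)}\le e^{\theta n[(1-ch)V(z)+Ch]}.$$
Iterate with parameters $\theta(1-ch)^i$. The Krylov–Bogolyubov theorem gives $\nu$, and Gaussian transitions make its density positive. ∎

### B.2 Proof of Theorem 1

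**Step 1: Time reversal.** The transition density is $p(z,z')=a_ne^{-nJ(z,z')}$, where $1\le a_n\le n^C$ for large $n$. Here $J=J_g$, with $g=\nabla U_n(x)$, is the minimum of
$$\frac1{4\gamma}\int_0^h|\ddot x+\gamma\dot x+g|^2
\qquad\Big(\text{overdamped: }\frac14\int_0^h|\dot x+g|^2\Big)$$
over curves from $z$ to $z'$. Reversing a curve and expanding the square gives
$$J_g(\bar z',\bar z)=J_g(z,z')-\langle g,x'-x\rangle-\tfrac12(|v'|^2-|v|^2),$$
with the velocity term omitted in the overdamped case. Also $|\sqrt{J_g}-\sqrt{J_{g'}}|\le C\sqrt h\,|g-g'|$, and on compact sets $|z'-z|\le C(h+\sqrt{hJ})$. Since $\nabla U_n$ is Lipschitz,
$$|H_n(z)+J(z,z')-H_n(z')-J(\bar z',\bar z)|\le Ch\,(J(z,z')+h).$$

The *action* of a path is the sum of $J$ over its steps. For a fixed $M$, call a path *tame* if it has at most $M/h$ steps, stays in the ball of radius $M$, and has action at most $M$. Summing the last display shows, uniformly over tame paths, that
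$$e^{-nH(z_0)}\prod_{i<j}p(z_i,z_{i+1})=e^{o(n)}e^{-nH(z_j)}\prod_{i<j}p(\bar z_{i+1},\bar z_i).\tag{4}$$

Moving all vertices by at most $1/n$ changes the action by $O(1/(nh^4))=o(1)$. These perturbations have volume $e^{-O(\log^2n)}$. Thus the $j$-step density satisfies
$$p^j(z,z_j)\ge e^{-n(\text{action}+o(1))}\qquad(|z-z_0|\le1/n).\tag{5}$$

**Step 2: Near critical points.** Put $\chi=n^{-1}\log\nu+H$, and let $e$ be a critical point. Join $z$ to $y$ in $\lceil1/h\rceil$ steps by cubic interpolation, or by linear interpolation in the overdamped case. The action is at most $C(|z-e|+|y-e|)^2+o(1)$. By (5) and Lemma 1, on each compact set there is $M_0$ such that
$$p^{\lceil1/h\rceil}\ge e^{-M_0n},\qquad \nu\ge e^{-M_0n}.\tag{6}$$

For small $r$ and $y$ in the ball $B_r(e)$, we also obtain
$$e^{-n(Cr^2+o(1))}\nu(B_{2r}(e))\le\nu(y)\le n^C\nu(B_{2r}(e))+\text{negligible}.$$
The upper bound uses $\nu(y)=\int\nu(z)p(z,y)\,dz$, the Gaussian tail and Lemma 1. Hence $\chi$ oscillates by at most $Cr^2+o(1)$ on $B_r(e)$. Let $\mathcal B$ be the union of these balls over all critical points.

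**Step 3: Comparing critical points.** For every $M'$ there is a fixed $S$ such that a stationary path of $\lceil S/h\rceil$ steps is tame, for a suitable $M$, and visits $\mathcal B$ after time zero, except with probability $e^{-M'n}$. Indeed:

- Lemma 1 confines the path to a large ball.
- From that ball, tracking reaches $\mathcal B$ in bounded time except with probability $e^{-cn}$. Repeat this a fixed number of times.
- The action multiplied by $2n$ is chi-square with $O(\log n)$ degrees of freedom.

Split the balls into two nonempty groups, with unions $E,F$. Let $Q(E,F)$ be the stationary probability of starting in $E$ and making the next visit to $\mathcal B$ in $F$. The return chain preserves $\nu|_{\mathcal B}$, so $Q(E,F)=Q(F,E)$.

By (6) and a union bound over $\lceil1/h\rceil$ starting times, $Q(E,F)\ge e^{-Cn}$. Tame paths therefore carry at least half of it. Reversing them with (4) gives
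$$Q(F,E)\ge e^{n(\inf_F\chi-\sup_E\chi-o(1))}Q(E,F).$$
Thus $\inf_F\chi\le\sup_E\chi+o(1)$ for every split. Ordering the critical points by their $\chi$ values shows that $\chi$ oscillates by at most $Cr^2+o(1)$ on all of $\mathcal B$.

**Step 4: Other points.** The noiseless iteration from $\bar y$ reaches some $B_{r/2}(e)$ in $O(1/h)$ steps. Reverse this path. Equations (4) and (5) give $\chi(y)\ge\inf_{\mathcal B}\chi-o(1)$.

Conversely, write $\nu(y)$ as an integral over stationary paths of $\lceil S/h\rceil+1$ steps ending at $y$. Step 3, (6) and $p\le n^C$ show that tame paths visiting $\mathcal B$ contribute at least half. Sum over the time of a visit and reverse the remaining path. The reversed densities integrate to at most one, so $\chi(y)\le\sup_{\mathcal B}\chi+o(1)$.

Letting $r\downarrow0$, we find that $\chi$ is constant up to $o(1)$ on compact sets. A large ball has $\nu$-mass at least $1/2$, while $e^{-nH}$ integrates to $e^{o(n)}$ on it. The constant is therefore $o(1)$. ∎

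### B.3 Supporting Proofs

**Lemma 2 (Climbing).** *Uniformly for bounded $z,s$ and all $j\ge1$,*
$$\mathbb P_z(H(Z_j)\ge s)\le e^{-n(s-H(z)-o(1))}.\tag{7}$$
*Fix $M,\varepsilon>0$ and deterministic times $j_i\ge1$. With probability at least $1-e^{-cn}$, both $H(Z_{j_i})$ and $\Phi(z,Z_i)$ are at most $H(z)+n^{-1}\log i+\varepsilon$ for all $1\le i\le e^{Mn}$.*

*Proof.* Discard the negligible event that the first jump exceeds $h^{1/4}$. By Theorem 1, the remaining law of $Z_1$ has a density $u_1$ relative to $\nu$ satisfying
$$\|u_1\|_{L^2(\nu)}^2\le\|u_1\|_\infty\le e^{n(H(z)+o(1))}.\tag{8}$$
Invariance preserves the supremum bound. Theorem 1 and Lemma 1 give $\nu(H\ge s)\le e^{-n(s-o(1))}$, proving (7).

The union bound costs $\sum_{i\le e^{Mn}}e^{-\varepsilon n+o(n)}/i$. For the assertion about $\Phi$, take $j_i=i$ and join successive states by segments, using short jumps. ∎

**Lemma 3 (Descent).** *Fix small $\eta,\varepsilon>0$. Uniformly for bounded $z$, with probability $1-O(n^{-4})$ the chain visits some $W(w,\eta)$ between steps $1/h$ and $C\log^2n$. The first such $w$ satisfies $\Phi(\varphi_1(z),w)\le H(\varphi_1(z))+\varepsilon$.*

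*Proof.* Let $e$ be a critical point that is not a minimum, and let $A$ be the linearized drift there. In the underdamped case its eigenvalues solve $\zeta^2+\gamma\zeta+\mu=0$, where $\mu$ is an eigenvalue of $\nabla^2U(e)$. In both cases, $A$ has no eigenvalue on the imaginary axis and has a positive one, with eigenvector $\xi$.

Solve the Lyapunov equation on the stable and unstable subspaces. This gives a symmetric $P$ with $A^\top P+PA\succeq2I$, and hence $\xi^\top P\xi>0$.

Drive two chains with the same noise. While both stay in a sufficiently small ball $B_r(e)$, their difference $\Delta$ satisfies, for large $n$,
$$\Delta_{j+1}^\top P\Delta_{j+1}\ge\Delta_j^\top P\Delta_j+h|\Delta_j|^2 .$$
Fix the noise after the first step. On each line parallel to $\xi$, the values of $Z_1$ that remain in the ball for $j$ more steps have diameter at most $Ce^{-chj}$. The density of $Z_1$ is at most $n^C$. By Fubini's theorem, the chain exits within $C\log^2n$ steps, except with probability $n^{-4}$.

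There is $\sigma>0$ such that $H\circ\varphi_1\le H-\sigma$ on all the shells $r\le|z-e|\le2r$. Choose $r'<r$ so that $|H-H(e)|\le\sigma/8$ on $B_{r'}(e)$, and $B_{r'}(w)\subset W(w,\eta)$ for every minimum.

After visiting $B_{r'}(e)$, the chain exits into the shell with energy at most $H(e)+\sigma/4$, by Lemma 2. Tracking then lowers its energy to $H(e)-\sigma/2$. Lemma 2 prevents a return to $B_{r'}(e)$ during the next $n$ steps.

Tracking reaches one of the balls of radius $r'$ in bounded time, and the preceding argument eliminates each nonminimum after one visit. Starting at step $\lceil1/h\rceil$ proves the first claim. The second follows from tracking, Lemma 2, and the identity $\Phi(w,y)=H(y)$ on $W(w,\eta)$. ∎

For the stationary chain, define
$$\mathcal E(u)=\mathbb E\operatorname{Var}(u(Z_0)\mid Z_1).$$
This is the decrease in $\|u\|^2_{L^2(\nu)}$ when a density $u$ relative to $\nu$ is advanced one step.

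**Lemma 4 (Local Poincaré inequality).** *Let $G$ be a component of $\{H\le s\}$, with $s$ bounded. For every $u\ge0$ in $L^2(\nu)$, there is a constant $\bar u\ge0$ such that*
$$\int_G(u-\bar u)^2\,dz\le e^{n(s+o(1))}\mathcal E(u).$$

*Proof.* We have
$$\mathcal E(u)=\frac12\iiint(u(z)-u(z'))^2\,\frac{\nu(z)p(z,y)\nu(z')p(z',y)}{\nu(y)}\,dy\,dz\,dz'.$$
Restrict to $z$ within $1/n$ of $G$, $z'$ within $1/n$ of $z$, and $y$ within $1/n$ of the mean step from $z$. Both transition densities are then at least $1/2$. Theorem 1 gives
$$\iint(u(z)-u(z'))^2\,dz\,dz'\le e^{n(s+o(1))}\mathcal E(u)$$
over these pairs.

Take the closed grid cubes of diameter $1/(2n)$ that meet $G$. There are polynomially many, and they form a connected graph under touching. The double integral controls the variance in each cube and the differences between neighboring cube averages. Cauchy–Schwarz along a spanning tree loses only a polynomial factor. Take $\bar u$ to be one cube average. ∎

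### B.4 Proof of Theorem 2

Put $\eta=\delta/8$. Lemma 3 gives (R1). There are boundedly many records, so the strong Markov property and Lemma 2 give (R2).

For the remaining rules, start in the floor of $w$. At any fixed step $j$, (7) gives $H(Z_j)\le U(w)+3\eta/2$ except with exponentially small probability. If also $Z_j\notin W(w,2\eta)$, its component of $\{H\le U(w)+2\eta\}$ contains only minima lower than $w$. Then
$$\Phi(w,Z_j)\ge U(w)+D(w),\tag{9}$$
and Lemma 3 produces a lower record within $C\log^2n$ further steps.

**Proof of (R3).** Let $u_j$ evolve from the density in (8), and put $G=W(w,D(w))$. Since $\sum_j\mathcal E(u_j)\le\|u_1\|_{L^2(\nu)}^2$, Lemma 4 gives a deterministic $j\le\lceil e^{n(D(w)+\delta/2)}\rceil$ with
$$\|u_j-\bar u\|_{L^2(G,dz)}\le e^{n(U(w)-\delta/8)}.\tag{10}$$

The set $G$ contains a closed ball on which $H<U(w)$. Since $\int u_j\,d\nu\le1$, integrating over this ball gives $\bar u\le e^{n(U(w)-c)}$. On $W(w,2\eta)$ we have $\nu\le e^{-n(U(w)-o(1))}$. Therefore
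$$\int_{W(w,2\eta)}u_j\,d\nu\le e^{-cn},\tag{11}$$
and (R3) follows.

**Proof of (R4).** Let $A$ be a fixed ball about $x$ on which $\iota>\lambda'$ and $H\le U(x)+\eta$. At each reading in $A$, kill the chain independently with probability $n^{-7}$. Now let $u_j$ be the density of the surviving mass. Killing decreases its norm, so the bound on $\sum_j\mathcal E(u_j)$ remains valid.

Let $R$ be the number of readings up to the deadline. Let $\tau$ be the least number of steps in any of the last $\lfloor R/2\rfloor$ rounds. We have $I_t=t^\beta e^{o(n)}$ uniformly for $t\le e^{kn}$. Thus the total number of steps is at most $R\tau e^{o(n)}$. Set
$$s=U(w)+n^{-1}\log(R\tau)-\delta/2,\qquad G=\{\Phi(w,\cdot)\le s\}.$$
The deadline conditions imply
$$s\ge\Phi(w,x)+\delta/3,\qquad s\ge U(x)+n^{-1}\log\tau+\delta/2.\tag{12}$$
In particular, $G$ contains $A$ and $W(w,2\eta)$.

One of the last $\lfloor R/2\rfloor$ rounds has killed mass at most $9/R$ and total $\mathcal E$ at most $9\|u_1\|^2_{L^2(\nu)}/R$. Hence some time $j$, lying $i\in[1,\tau]$ steps before its end, satisfies
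$$\mathcal E(u_j)\le\frac{9\|u_1\|^2_{L^2(\nu)}}{R\tau}.$$
Lemma 4 again yields (10).

Let $f(y)=\nu(y)\mathbb P_y(Z_i\in A)/\nu(A)$. This is the stationary density of $Z_0$ conditional on $Z_i\in A$. We claim that
$$\int_Gf\ge\tfrac12,\qquad \sup_Gf\le e^{o(n)}.\tag{13}$$

A path entering $G$ must visit $\{H\ge s-\eta\}$ or make a long jump from $\{H\le s\}$. Within $\tau$ stationary steps, this has probability at most $(\tau+1)e^{-n(s-\eta-o(1))}$. By (12), that is $o(\nu(A))$, which proves the first bound. For the second, short jumps and Theorem 1 give
$$\nu(y)\mathbb P_y(Z_i\in A)\le e^{o(n)}\int\nu(y')\mathbb P_{y'}(Z_{i-1}\in A)\,dy'+\text{negligible}.$$
The integral equals $\nu(A)$.

The mass killed in the chosen round is $n^{-7}\nu(A)\int u_jf\,dz$. Combining (10) and (13),
$$\frac{\bar u}2\le\frac{9n^7}{R\,\nu(A)}+e^{n(U(w)-\delta/8+o(1))}\le e^{n(U(w)-\delta/10)}.$$
So (11) holds for the surviving mass. Except with exponentially small probability, the chain has been killed or has reached (9) by the deadline. The probability of being killed during its first $n^3$ readings in $A$ is at most $n^{-4}$. This proves (R4), and a finite union bound completes the proof. ∎

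## C ANALYSIS OF APPROXIMATE THOMPSON SAMPLING

### C.1 Emergence of a Leader

For one arm, let $T_n$ be the round of its $n$-th pull. *Epoch $n$* consists of rounds $T_n+1,\dots,T_{n+1}$ and has length $L_n$.

Give each epoch its own infinite noise sequence. Its chain can then be continued with $n$ fixed after the actual epoch ends. Call the epoch *$k$-regular* if it starts outside the ball of radius $k$, or if this continuation obeys (R1)–(R4). By Theorem 2 and Borel–Cantelli, almost surely all sufficiently late epochs are $k$-regular, for every large $k$. The first record in (R1) is set within the first half of the first round.

We have $h_nI_t\ge\text{const}\cdot\log^2t$ whenever $n\le t$. Lemma 1, Markov's inequality and Borel–Cantelli therefore give, eventually,
$$|z_a(t)|^2\le C\Big(1+\frac{\log t}{N_a(t-1)}+t^{-1}|z_a(t-1)|^2\Big).$$
This recursion first gives $|z_a(t)|^2=O(\log t)$, and then
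$$|z_a(t)|^2\le C\Big(1+\frac{\log t}{N_a(t-1)}\Big).\tag{14}$$

**Lemma 5.** *Almost surely there are an arm $b$ and a local minimum $w_b$ such that $x_b(t)\to w_b$ and $N_a(t)=\Theta(\log t)$ for all $a\ne b$.*

*Proof.* Choose $k$ so large that the sets $W(w,3\delta)$, over all arms and minima, have disjoint index ranges. Put $\Lambda=(2+\beta)k$. Call an arm *cold* in round $t$ if $n=N_a(t-1)\ge\Lambda\log t$, and *very cold* if $n\ge2\Lambda\log t$.

In a late round, a cold arm has taken at most $t^{2+\beta}\le e^{\delta n}$ steps. By (14), its current epoch started in the ball of radius $k$. By (R2), it *sits at* its first record $w$, meaning that its reading lies in $W(w,2\delta)$. By (R1), it sits at the same minimum as long as it stays cold.

Some arm is very cold in every late round. Consider the pairs $(a,w)$ for which $a$ is very cold and sits at $w$ infinitely often. Let $(b,w_b)$ have the largest index among them. Choose a late occurrence $t_0$, after which no pair with a larger index occurs.

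Arm $b$ remains cold throughout $[t_0,t_0^2]$. No other very cold arm is played there, so the other arms receive $O(\log t_0)$ pulls. Thus $b$ is very cold again at $t_0^2$. Iteration gives $N_a(t)=O(\log t)$ for $a\ne b$. Now $N_b(t)\sim t$, and letting $k\to\infty$ gives $x_b(t)\to w_b$.

For the lower bound, let $\lambda_{\max}$ be the largest index of any local minimum. In every late round, Lemma 1 places arm $a$ in a fixed ball $\lceil1/h_n\rceil$ steps before the reading, with conditional probability at least $1/2$. By (6), and Gaussian positivity for the finitely many small $n$,
$$\mathbb P\big(\iota_a(x_a(t))>\lambda_{\max}+1\mid\text{past}\big)\ge e^{-MN_a(t-1)}$$
for a constant $M$.

For $a\ne b$, these events eventually prevent a pull of $b$, so only $O(\log t)$ occur by round $t$. Lévy's conditional Borel–Cantelli lemma says that the sum of their conditional probabilities, if divergent, is asymptotic to their number. Hence $te^{-MN_a(t)}=O(\log t)$, which proves the lower bound. ∎

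We will repeatedly use a consequence of Assumption 3. For fixed $M$ and rounds numbered at most $e^{Mn}$,
$$I_t=t^\beta e^{o(n)},\qquad R\text{ consecutive rounds contain at least }R^{1+\beta}e^{-o(n)}\text{ steps}.\tag{15}$$

### C.2 Persistence of Resting States

Let $(w,c)$ be a resting state at level $\lambda=\iota_b(w_b)$. Put $q=U(w)+c$ and $s=q+\beta c$. The value $q$ is a local minimum value of $U$ on $\{\iota\ge\lambda\}$. By admissibility, there is $g\in(0,c)$ such that $[s-g,s+g]$ contains no pass level.

Put $\varepsilon_0=g/(10(1+\beta))$. Call epoch $n$ *good* if:

- it starts at a point with $\Phi(w,\cdot)\le s+g/2$;
- $T_n\le e^{n(c+\varepsilon_0)}$;
- either $T_n\ge e^{n(c-\varepsilon_0)}$ or its first record is $w$.

**Lemma 6.** *Fix $0<\varepsilon<\varepsilon_0/2$, and take $k$ and then $n$ sufficiently large. Suppose epoch $n$ is good and $k$-regular. Suppose also that at every round $t$ of the epoch, arm $b$ has index within $\delta$ of $\lambda$, and other arms have been played at most $\log^2t$ times during the epoch. Then*
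$$e^{n(c-\varepsilon)}\le L_n\le e^{n(c+\varepsilon)},$$
*and epoch $n+1$ is good.*

*Proof.* Let $G=\{\Phi(w,\cdot)\le s+g\}$. Every minimum in $G$ communicates with $w$ at height at most $s-g$, and $w$ is the lowest. By (1), $H\ge q$ on $G\cap\{\iota\ge\lambda\}$. By compactness, for small $\delta$,
$$\text{a reading in }G\text{ with }H\le q-\varepsilon/2\text{ cannot cause a pull.}\tag{16}$$

*Descent to $w$.* By (R1), the first record is in $G$. Suppose it differs from $w$. By goodness, each round then has at least $e^{n(\beta c-g/5)}$ steps. By (R3), a record $w'\ne w$ lasts at most $e^{n(s-g-U(w')+\delta)}$ steps. By (R2), the chain meanwhile stays in $G$.

Records with $U(w')>q-g/2$ come first and last a vanishing fraction of a round. They end before the first reading. Any other record $w'\ne w$ lasts for at most
$$1+e^{n(q-U(w')-4g/5+\delta)}\le2e^{n(q-U(w')-g/2)}$$
readings. By (R2), these have $H\le q-g/2+2\delta$, so (16) excludes a pull. Thus $w$ becomes the record within $O(e^{n(c-g/2)})$ rounds, before the epoch ends.

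*After reaching $w$.* The next $e^{n(c+\varepsilon)}$ rounds contain at most $e^{n((1+\beta)(c+\varepsilon_0)+o(1))}$ steps. By (R2),
$$\Phi(w,\cdot)\le s+g/2<U(w)+D(w)$$
throughout them. The first $e^{n(c-\varepsilon)}$ readings have $H\le q-\varepsilon+\delta$. By (16), this proves the lower bound on $L_n$.

Perturb a point attaining $q$ to obtain a rational pair with
$$\iota(x)>\lambda'>\lambda,\qquad U(x)<q+\varepsilon/4,\qquad \Phi(w,x)<s+\varepsilon/4 .$$
For large $k$, this pair is covered by (R4) and $\lambda'>\lambda+\delta$. By (15), its deadline is within $e^{n(c+\varepsilon/2)}$ rounds. If the epoch lasted until then, (R4) would give $n^3$ rounds in which $b$ is not played. This contradicts $\log^2t=O(n^2)$ and proves the upper bound.

The final state has $\Phi(w,\cdot)\le s+g/2$. The bounds on $L_n$ give $|\log T_{n+1}/(n+1)-c|\le\varepsilon_0$, so the next epoch is good. ∎

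### C.3 Proof of Theorem 3

**Part (a).** Take the leader from Lemma 5, put $\lambda=\iota_b(w_b)$, and fix another arm. Lemma 5 gives
$$c:=\limsup_n\frac{\log T_{n+1}}n=\limsup_n\frac{\log L_n}n\in(0,\infty).$$
By (14), this arm's epochs start in a bounded set. We may therefore apply (R1)–(R4) with $k\to\infty$ sufficiently slowly.

Choose a subsequence of *long epochs*, with $n^{-1}\log L_n\to c$. By (R3) and (15), records of depth less than $(1+\beta)c$ occupy only $o(L_n)$ rounds of a long epoch. Pass to a subsequence on which the first remaining record is a fixed $w$ and the final readings converge to a point $y$.

Put $q=U(w)+c$ and $s=q+\beta c$. The choice of $w$, (R2), and the pull ending each epoch give
$$U(w)+D(w)\ge s,\qquad H(y)\le q,\qquad \Phi(w,y)\le s,\qquad \iota(y)\ge\lambda.\tag{17}$$

We claim that
$$\text{no }x\text{ satisfies }\iota(x)\ge\lambda,\quad U(x)<q,\quad\Phi(w,x)<s.\tag{18}$$
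Otherwise, perturb $x$ to a rational point with $\iota(x)>\lambda'>\lambda$. The depth bound in (17) gives $U(x)\ge U(w)$. By (15), its deadline is within $e^{nc'}$ rounds for some $c'<c$, and so lies inside the long epoch.

These rounds contain at most $e^{n(c'+\beta c+o(1))}$ steps. Thus (R2) excludes the second alternative of (R4). The leader is then not played in $n^3$ rounds, whereas Lemma 5 allows only $O(n)$. This proves (18). In particular, $\iota(w)<\lambda$.

*Case 1: $s$ is not a pass level.* Then $U(w)+D(w)>s$. Equations (1), (17) and (18) show that $(w,c)$ is a resting state. The epoch following a sufficiently late long epoch is good. By Lemmas 5 and 6, all later epochs are good. Letting $\varepsilon\downarrow0$ in Lemma 6 gives $n^{-1}\log L_n\to c$. Hence $N_a(t)/\log t\to1/c$.

*Case 2: $s$ is a pass level.* We show that the chain is captured beyond the pass, contradicting the choice of $w$.

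Let $x$ be the position of $y$. By admissibility, $q$ is not a local minimum value on $\{\iota\ge\lambda\}$. Thus there are points $x'$ arbitrarily near $x$ with $\iota(x')\ge\lambda$ and $U(x')<q$. We claim that one of them shares a component $G'$ of $\{H<s\}$ with $\varphi_1(y)$.

This is immediate if $H(y)<s$. Otherwise $\beta=0$ and $H(y)=s=q$. Suppose first that $y$ is critical. It is then the only critical point at height $s$, and $\iota(y)>\lambda$ by Assumption 2. It must lie in the closure of $w$'s component of $\{H<s\}$. If it did not, that closure would have regular boundary and be an entire component of $\{H\le s\}$, contrary to (17). Points of the component near $y$ now contradict (18).

So $y$ is noncritical, and $\{H<s\}$ is connected in a small neighborhood of $y$. This connected piece contains $\varphi_\epsilon(y)$ for small $\epsilon>0$. If the velocity $v$ of $y$ is nonzero, it also contains $(x,(1-\epsilon)v)$, which joins $(x,0)$ below height $s$. If $v=0$, or in the overdamped case, it contains $x'$. The claim follows.

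By (18), $w\notin G'$. Perturb $x'$ to be rational with $\iota(x')>\lambda$, and let $w'$ be the lowest minimum in $G'$. Choose $s'<s$ exceeding
$$U(x')+\beta c,\qquad \Phi(w',x'),\qquad \Phi(w',w'')\quad\text{for every minimum }w''\in G'.$$

Consider any late epoch whose first record lies in $G'$. Until $w'$ becomes the record, (R2) and (R3) keep $\Phi(w',\cdot)\le s'+o(1)$.

Each actual round of the epoch has at most $e^{n(\beta c+o(1))}$ steps. Once $w'$ is the record, the epoch's end or the deadline for $x'$ therefore comes within $e^{n(s'-U(w')+o(1))}$ steps. Until then, (R2) again gives
$$\Phi(w',\cdot)\le s'+o(1)<s\le U(w')+D(w').$$
By (R4) and Lemma 5, the epoch must end before that deadline. By (R1), the next epoch's first record also lies in $G'$.

Finally, $\varphi_1(y)\in G'$. By (R1), the epoch following a late long epoch has its first record in $G'$. By induction, every record actually reached afterwards lies in $G'$. This contradicts the occurrence of $w$ in infinitely many long epochs. Case 2 is impossible, which proves (a).

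**Part (b).** Fix a stable configuration. Choose $\varepsilon$ and $k$ for Lemma 6, valid for all nonleading arms. Choose $k'$ so large that the leader's index on $W(w_b,2/k')$ is within $1/k$ of $\lambda$.

Take $n$ large and put $t_0=Kn$. Gaussian transitions have full support. With positive probability, every arm has been pulled $n$ times by round $t_0$, and its state is in the floor of its prescribed minimum. By the Markov property, we may regard all epochs numbered $n$ as starting at $t_0$, with fresh noise.

With conditional probability at least $1-K\sum_{j\ge n}j^{-2}>1/2$, all epochs from then on are $k'$-regular for the leader and $k$-regular for the other arms. On this event, each nonleader's first epoch is good. We prove by induction on $t>t_0$ that:

- the leader's index is within $1/k$ of $\lambda$;
- other arms are played at most $\log^2t$ times in $(t_0,t]$.

The induction hypothesis gives $N_b(t-1)\ge t/(2K)$. So $b$ stays cold for $k'$ and continues to sit at $w_b$, as in Lemma 5. This proves the first assertion. Lemma 6 applies to every nonleader epoch completed before $t$. Its lower bound on $L_n$ limits the number of their pulls to
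$$1+\sum_{a\ne b}\frac{\log t}{c_a-\varepsilon}\le\log^2t .$$
This completes the induction.

Thus $b$ leads forever, and all epochs of the other arms are good. Lemma 5 gives $x_b(t)\to w_b$. Late epochs are regular at every tolerance, so Lemma 6 with $\varepsilon\downarrow0$ gives (2). ∎

### C.4 Proofs of the Consequences

**Proof of Theorem 4.** A resting state necessarily satisfies
$$\iota(w)<\lambda,\qquad (1+\beta)\Gamma(w,\lambda)\le(1+\beta)c<D(w).\tag{19}$$

(i) With one minimum, all sublevel sets are connected and there are no pass levels. The arm rests exactly at levels $\lambda>\bar{\mathcal R}_a$, with cost $\min_{\iota\ge\lambda}U-\min U$. Only arm 1 can lead, and Theorem 3 gives (3).

(ii) There are finitely many relevant pairs $(w,\lambda)$. For large $\beta$, (19) excludes resting states at spurious minima. A global minimum with index below $\lambda$ does rest for large $\beta$, because its set $\mathcal C$ then contains the minimizer of $U$ on $\{\iota\ge\lambda\}$. Thus $(b,w_b)$ can lead exactly when $\iota_b(w_b)>\max_{a\ne b}\bar{\mathcal R}_a$. Apply Theorem 3.

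(iii) The only candidate leaders are $(1,x_1^*)$ and $(2,x_2^*)$. The second is possible exactly when arm 1 rests at $\lambda=\bar{\mathcal R}_2$. By (19), that requires $\beta<\beta_*$.

Conversely, suppose $\beta<\beta_*$. Among spurious minima with $(1+\beta)\Gamma(w,\lambda)<D(w)$, choose one with the largest $U(w)$. Put
$$c=\min_{\iota(x)\ge\lambda}\max\Big\{U(x)-U(w),\ \frac{\Phi(w,x)-U(w)}{1+\beta}\Big\},$$
and let $q=U(w)+c$ and $s=q+\beta c$. Then $c>0$ and $s<U(w)+D(w)$.

If $(w,c)$ is not resting, some $x'$ has $\iota(x')\ge\lambda$, $U(x')<q$ and $\Phi(w,x')\le s$. Minimality of $c$ forces $\Phi(w,x')=s$. Let $w'$ be the lowest point of the component of $x'$ in $\{U<s\}$. Then $U(w')>U(w)$ and $D(w')=s-U(w')$. Moreover,
$$(1+\beta)\Gamma(w',\lambda)<(1+\beta)(q-U(w'))\le D(w').$$
This contradicts the choice of $w$. ∎

**Proof of Proposition 1.** We use the change of measure of Lai and Robbins (1985), as Fan and Glynn (2021) do for regret tails. Take $F$ and $\lambda$ from the second example, with $\theta>\beta$. Choose $A>0$ with $e^A>\|F''\|_\infty$.

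Under the true law $P$, arm 1 has landscape $Mx^2/2+\psi(MF(x))$, up to a constant, where
$$\psi(f)=e^{-A}f-(1-e^{-A})\log(1-e^{-A-f}).$$
On $[0,\infty)$, $\psi$ is convex and $0\le\psi'\le e^{-A}$. Hence
$$U_1''\ge M(1-e^{-A}\|F''\|_\infty)>0,$$
and Theorem 4(i) gives (3).

Let $Q$ keep the reward laws but set $S=0$ always. Under $Q$, the landscape is $M(x^2/2+F)$, up to a constant. It has a resting state of cost $M$. Fix $\eta>0$ and put $n_T=\lceil(1+\eta)M^{-1}\log T\rceil$. Theorem 3(b), which allows misspecification, gives
$$\liminf_TQ(N_1(T)\le n_T)>0.$$

This event involves only the first $n_T$ observations of arm 1. Under $P$, their bits are all zero with probability $e^{-An_T}$. Therefore
$$\mathbb E_P\mathfrak R(T)\ge|\lambda|(T-n_T)\,e^{-An_T}Q(N_1(T)\le n_T)=T^{1-(1+\eta)A/M-o(1)}.$$
Taking $M$ large completes the proof. ∎
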